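# Learning from a truthful oracle that abstains near the boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that answers queries can often be copied, and its owner may try to prevent this by declining to answer close to the decision boundary. Blum, Chalasani, Goldman and Slonim (1995) formalized such an interface as *incomplete boundary queries*. Every label returned is correct, the oracle may abstain within distance $r$ of the boundary, and random examples avoid that region. They left open whether monotone DNF formulas and intersections of many halfspaces, both learnable with exact queries, remain learnable. We prove that neither class does, assuming local pseudorandom generators. This holds even if the margin of the examples exceeds $r$ by any constant factor. We also show that a logarithmic factor restores polynomial-time learning for both classes.

## 1 INTRODUCTION

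Classifiers are routinely exposed through query interfaces, and queries can make them much easier to reconstruct. Monotone DNF formulas and intersections of halfspaces are two basic examples. Under cryptographic assumptions, neither can be learned from random examples in polynomial time (Klivans and Sherstov, 2009; Daniely and Vardi, 2021). With membership queries, both can (Valiant, 1984; Angluin, 1988; Kwek and Pitt, 1998).

These query algorithms move to the decision boundary and examine it closely. An owner who is unwilling to give false answers therefore has a natural defense, which is to abstain near the boundary. Blum et al. (1995) introduced this model, together with a variant in which the oracle may lie there. They gave algorithms for intersections of two halfspaces and for subclasses of monotone DNF, leaving the general classes open.

In this work, we settle the question for both classes with the truthful oracle. We also study how the answer depends on the *margin ratio* $R/r$, where $R$ is the distance from the examples to the boundary and $r$ is the radius within which the oracle may abstain.

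**Our Contributions:**

(1) We prove that monotone DNF is not learnable in polynomial time with incomplete boundary queries, assuming local pseudorandom generators. This holds for $r=1$ and every constant margin.

(2) Under the same assumption, we prove that intersections of halfspaces are not learnable in polynomial time at any constant margin ratio, even when the learner is allowed time polynomial in $1/r$.

(3) We give algorithms for $k$ terms or halfspaces in dimension $d$ when $R/r\ge C\log(dk)$. They run in polynomial time for halfspaces, and for monotone DNF with constant $r$. The constant ratio in (1) and (2) therefore cannot be raised to this logarithmic one.

## 2 RELATED WORKS

**Boundary Queries:** The closest work is Blum et al. (1995). Sloan and Turán (1997) showed that zero-one threshold functions are learnable with incomplete boundary queries of constant radius. Without queries, Patel and Vempala (2026) learn intersections of halfspaces with margin $R$ in time $2^{O(\sqrt{d\log(1/R)\log k})}$, up to polynomial factors.

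**Missing Answers:** Monotone DNF remains learnable when answers are omitted at random (Angluin and Slonim, 1994), even if nearly all are omitted (Bshouty and Eiron, 2002). Angluin et al. (1997) allow adversarial omissions, with running time that grows with their number. We show that adversarial omissions confined to distance one from the boundary can defeat every polynomial-time learner.

**Techniques:** Using signatures to neutralize membership queries is due to Angluin and Kharitonov (1995). Their argument alone cannot work for our classes, since exact queries do help. We take our assumption and the encoding of hyperedges from Daniely and Vardi (2021). The final counting argument follows Daniely et al. (2014). We use PCPs of proximity (Ben-Sasson et al., 2006; Dinur, 2007), and we decode parities from a few guessed bits as in Goldreich and Levin (1989) and Trevisan (2003). Our algorithms merge examples in rounds, in the manner of Blum et al. (2003). Moving examples to the boundary by binary search goes back to Baum (1991) and Kwek and Pitt (1998).

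## 3 PROBLEM FORMULATION

**Targets:** The target $f$ is of one of two kinds:

- a monotone DNF with at most $k$ terms on $\{0,1\}^d$, with Hamming distance;
- the indicator of an intersection of at most $k$ closed halfspaces in $\mathbb R^d$, with Euclidean distance.

In the second case, examples are rational points of the unit ball, and queries may be any rational points. The *boundary region* of radius $r$ is
$$\partial_r f=\{x:\ f(x')\ne f(x)\text{ for some }x'\text{ with }\operatorname{dist}(x,x')\le r\}.$$

**Oracle:** An *incomplete boundary oracle* of radius $r$ is a fixed function $O$ with $O(x)\in\{f(x),?\}$ for all $x$, and $O(x)=f(x)$ for all $x\notin\partial_r f$. A distribution has *margin* $R$ if its support avoids $\partial_R f$. The model of Blum et al. (1995) is the case $R=r$.

**Learning:** The learner receives $d,k,r,R$, labeled random examples, and access to $O$. With probability at least $2/3$, it must output a circuit with error at most $1/10$. The circuit has no oracle access. The guarantee must hold for every target, every distribution of margin $R$, and every oracle of radius $r$. Boosting (Schapire, 1990) only reweights the distribution, so it gives any desired accuracy and confidence in this model. We suppress polynomial dependence on the bit length of the inputs.

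We ask the following question.

> For which margin ratios $R/r$ can these two classes be learned in polynomial time?

**Simple Example:** Identify Boolean points with sets of variables. If two positive examples satisfy the same monotone term, then their intersection is positive, and a truthful oracle cannot call it negative. So the learner can try to sort examples by term by querying intersections. This fails if intersections of examples from different terms also lie next to the boundary, since the oracle may then abstain on both kinds. Our lower bound builds a target with this behavior. Our algorithms show that it cannot persist through logarithmically many rounds of merging.

**Assumption:** Some assumption is needed, because both classes are learnable if $\mathrm P=\mathrm{NP}$. An *edge* is a tuple $S=(S_1,\dots,S_K)$ of distinct elements of $[n]$. For $s\in\{0,1\}^n$, write $s_S=(s_{S_1},\dots,s_{S_K})$.

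**Assumption 1** (Local pseudorandom generators; Daniely and Vardi, 2021). *For every constant $c>1$ there are a constant $K$ and a predicate $Q:\{0,1\}^K\to\{0,1\}$ with the following property. Let $G=(S^1,\dots,S^M)$ consist of $M=n^c$ independent uniform edges, let $s$ be uniform, and let $y_t=Q(s_{S^t})$. Every probabilistic polynomial-time algorithm has, for all large $n$, advantage at most $1/3$ in distinguishing $(G,y)$ from $G$ paired with a uniform string.*

The assumption makes $(G,s)\mapsto(G,y)$ weakly one-way, since an inverter that succeeds with probability $1/2$ would be a distinguisher. It therefore implies one-way functions (Yao, 1982), and hence signatures that are existentially unforgeable under chosen-message attack (Rompel, 1990). Fix such a signature scheme.

## 4 CONSTANT MARGIN RATIO

Our main result is the following. All proofs for this section are in Appendix A.1.

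**Theorem 1.** *Under Assumption 1, the following hold for every integer constant $\rho\ge1$.*

1. *No $\operatorname{poly}(d,k)$-time algorithm learns monotone DNF with $r=1$ and $R=\rho$.*
2. *No $\operatorname{poly}(d,k,1/r)$-time algorithm learns intersections of halfspaces with $R=\rho r$.*

Replacing "?" by a fixed bit shows that the theorem also covers oracles with one-sided errors near the boundary, in either direction.

Both parts come from one object, which we call a *height function*. It equals $0$ on one class of examples and $\ell$ on the other. It can be estimated to within one unit, without knowing $s$, at any point that an efficient algorithm can find. We will use its graph as the decision boundary, so that abstention covers the one unit of uncertainty.

**Theorem 2.** *Fix integers $\ell,a,K\ge1$ and a $K$-ary predicate $Q$. There is an integer $e$ such that the following holds for $n=\lambda^e$ as the integer $\lambda$ tends to infinity. Draw $G,s,y$ as in Assumption 1, with $M=n^{a+1}$. There exist:*

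- *a randomized polynomial-time encoder that, given only $G$, outputs a key $vk$ and points $z^1,\dots,z^M\in\{0,1\}^N$, where $N\le n^2$;*
- *a random function $h:\{0,1\}^N\to\{0,\dots,\ell\}$ such that $h(z^t)=\ell(1-y_t)$ for all $t$, and each $F_i=\mathbb 1\{h\le i\}$ is a monotone DNF with at most $n^5$ terms;*
- *a deterministic polynomial-time estimator $\hat h(z)\in\{0,\dots,\ell\}$, computed from $(G,y,vk,z)$.*

*If a probabilistic polynomial-time algorithm receives $(G,y,vk,z^1,\dots,z^M)$ and outputs at most $n^{a+1}$ points, then with probability $1-o(1)$ all of them satisfy*
$$\hat h(z)-1\le h(z)\le\hat h(z).\tag{1}$$

The difficulty is that a small monotone DNF cannot check that its input is a complete signed example. It can check, with secret random tests, that a small constant fraction of the input has not been erased. We encode signatures so that such a fraction is enough to recover them. Table 1 lists the notation.

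| Symbol | Meaning |
|---|---|
| $n,K,Q,s$ | seed length, locality, predicate and seed of the generator |
| $\lambda$ | security parameter of the signature scheme, with $n=\lambda^e$ |
| $\Phi$ | 3-CNF that checks a signed edge |
| $\Omega,q$ | list of slots, and number of slots in a parity |
| $w$ | maximum size of a refutation |
| $m,\delta$ | list size and known fraction of a narrow box |

*Table 1: Notation for Section 4.*

**Signed Edges:** We use the following standard result.

**Fact 1** (PCPs of proximity; Ben-Sasson et al., 2006; Dinur, 2007). *For every $\theta>0$ there are $\kappa>0$ and a polynomial-time map from circuits to CNFs with three literals per clause, over the circuit's input variables and auxiliary variables, with two properties. Every accepted input extends in polynomial time to a satisfying assignment. If an assignment violates less than a $\kappa$ fraction of the clauses, then its input part is within relative distance $\theta$ of an accepted input.*

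Generate signature keys with parameter $\lambda$, and let $vk$ be the verification key. Tuples in $[n]^K$ are signed as $\lambda$-bit messages. Let $E$ be a binary code of length $\operatorname{poly}(\lambda)$ that can encode an element of $[n]$ or a signature. We take $E$ to be efficiently encodable, and efficiently decodable from a constant fraction $\zeta$ of errors (Justesen, 1972).

Apply Fact 1, with $\theta=\zeta/(2K+2)$, to the circuit that accepts exactly the strings
$$E(S_1)\cdots E(S_K)\,E(\sigma),\qquad \sigma\text{ a valid signature of }S\in[n]^K.$$
Call the resulting formula $\Phi$.

Let $\Omega$ be a list of variables of $\Phi$, with repetitions, of length $\operatorname{poly}(\lambda)$. Half of its entries are spread evenly over the input variables, and half evenly over the literal occurrences. We call its entries *slots*. For $U\in\Omega^q$ and an assignment $\omega$, let $\omega(U)$ be the parity of the $q$ variables named by $U$.

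**Boxes:** There are $K$ *edge positions* with alphabet $[n]$. There is also one *parity position* for each $U\in\Omega^q$, with alphabet $\{0,1\}$. A *box* $Z$ assigns to each position a subset of its alphabet, called its list.

We introduce one Boolean variable for each position and symbol, equal to $1$ when the symbol is absent from the list. This identifies boxes with points of $\{0,1\}^N$, where $N=Kn+2|\Omega|^q$. For a fixed box $Y$, the condition that $Z\subseteq Y$ at every position is a monotone term.

A parity position is *known* if $|Z_U|\le1$. A box is *$(m,\delta)$-narrow* if $|Z_j|\le m$ at every edge position $j$, and at least a $\delta$ fraction of its parity positions are known.

**Definition 1.** *Given a box $Z$ and $S\in[n]^K$, consider these constraints on an assignment $\omega$ to the variables of $\Phi$:*

*(a) each clause of $\Phi$;*

*(b) $\omega(U)\in Z_U$, for each $U\in\Omega^q$;*

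*(c) bit $u$ of input block $j$ equals $E(S_j)_u$, for each $j\le K$ and each $u$.*

*The box $Z$ refutes $S$ if some set of at most $w$ of these constraints is unsatisfiable.*

For constant $q$ and $w$, refutation is decidable in polynomial time. It does not involve $s$.

**Lemma 1.** *For every $K$ and $\delta\in(0,1]$ there are constants $q,w$ with the following property. If at least a $\delta$ fraction of the parity positions of $Z$ are known and $Z$ does not refute $S$, then a valid signature of $S$ can be computed in polynomial time.*

The seed enters only through the function
$$F^*(Z)=\mathbb 1\{Z\text{ refutes every }S\in Z_1\times\dots\times Z_K\text{ with }Q(s_S)=0\}.$$
By Lemma 1, evaluating $F^*$ on a narrow box needs only the labels of signed edges, unless the box yields a forgery. The next two lemmas express $F^*$ and narrowness by small formulas.

**Lemma 2.** *For every constant $m$, some monotone DNF $F$ with $\lambda^{O(1)}$ terms agrees with $F^*$ whenever all edge lists have size at most $m$. The exponent does not depend on $e$.*

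**Lemma 3.** *For all integers $m,c\ge1$ and all $\delta\in(0,1]$, there are constants $m'\ge m$ and $\delta'\in(0,\delta]$, and a random monotone DNF $W$ with at most $2n^3$ terms, such that for large $n$ and each fixed box $Z$:*

1. *if every list of $Z$ is a singleton, then $W(Z)=1$;*
2. *if $Z$ is $(m,\delta)$-narrow, then $\Pr[W(Z)=0]\le n^{-c}$;*
3. *if $Z$ is not $(m',\delta')$-narrow, then $\Pr[W(Z)=1]\le n^{-c}$.*

*The constants $m',\delta'$ depend only on $m,\delta,c,K$.*

We obtain $h$ by applying Lemma 3 at $\ell$ successive scales. The height of a box is the first scale at which it satisfies both $F$ and the narrowness test.

## 5 LOGARITHMIC MARGIN RATIO

We next show that a larger margin makes abstention ineffective. This result needs no assumption. Its proof is in Appendix A.2.

**Theorem 3.** *There is an absolute constant $C$ such that, for every integer $2\le b\le dk$, the following hold when $R\ge Cr\log_b(dk)$.*

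1. *Monotone DNF is learnable in time $(dk)^{O(rb)}$, for every integer $r\ge1$.*
2. *Intersections of halfspaces are learnable in time $(dk)^{O(b)}\operatorname{poly}(\log(2/r))$, for $0<r\le1$. This holds even if the oracle gives false answers in $\partial_r f$.*

Taking $b=2$ gives contribution (3). For a constant ratio $\rho\ge C$, one can take $b=\lceil(dk)^{C/\rho}\rceil$. The running time is then $\exp(O((dk)^{C/\rho}\log(dk)))$, apart from its dependence on $r$.

**The Sieve:** Both algorithms keep *entries*, each consisting of a point and a group of examples. Pool $0$ has one entry per example, and at most $M$ entries in all. A *merge* removes $b$ entries from pool $i$ and places one entry, with the union of their groups, in pool $i+1$. When no merge is possible in a pool, its remaining entries are *retired*.

Our merge rules ensure that a merge is possible among any $k(b-1)+1$ entries. Groups in pool $i$ have size $b^i$, so at most $L=\lfloor\log_bM\rfloor+1$ pools are used. The sieve therefore partitions the examples into at most $kbL$ retired groups. Each round uses up $O(r)$ of the margin, which is the source of the condition on $R$.

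## 6 CONCLUSION

Under Assumption 1, a truthful oracle can prevent polynomial-time learning of monotone DNF and of intersections of halfspaces by abstaining near the boundary. It can do so at every constant margin ratio, and it cannot at ratio $C\log(dk)$.

Three questions remain: 1) Where between these ratios does the transition occur? 2) At a constant ratio, can the superpolynomial lower bound be raised to match Theorem 3? 3) Does the lower bound follow from one-way functions and the hardness of learning DNF alone?

## A Proofs

### A.1 Section 4 Proofs

We prove the three lemmas, then Theorem 2, and then Theorem 1.

**Proof of Lemma 1.** Set $\eta=\min\{\theta/2,\kappa/7\}$. Choose $q$ with $(1-\eta/2)^q<\delta/2$, and set
$$t=\lceil(2q/\delta)\ln(2/\eta)\rceil,\qquad w=4\cdot2^t.$$
An empty parity list would refute $S$, so each known position specifies one bit.

*Covering the slots.* For $i\in[q]$, let $B_i$ be the set of slots $u$ such that less than a $\delta/(2q)$ fraction of the tuples with $U_i=u$ are known. The known tuples with $U_i\in B_i$ for some $i$ have density at most $\delta/2$. Hence
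$$\prod_{i=1}^q\left(1-\frac{|B_i|}{|\Omega|}\right)\ge\frac\delta2,$$
and some $B_i$ has density below $\eta/2$. Fix this $i$.

For $A\in\Omega^{q-1}$, let $A[u]$ be the tuple obtained by inserting $u$ in coordinate $i$. Say that $A$ *covers* $u$ if $A[u]$ is known. A uniform $A$ covers each slot outside $B_i$ with probability at least $\delta/(2q)$. Greedy selection therefore finds, in polynomial time, tuples $A_1,\dots,A_t$ that cover all but an $\eta$ fraction of the slots.

Call a variable *determined* if some slot naming it is covered. By the definition of $\Omega$, at most a $2\eta$ fraction of the input variables are undetermined. At most a $6\eta$ fraction of the clauses contain an undetermined variable.

*Guessing $t$ bits.* For each determined variable $v$, fix a slot $u$ naming it and a tuple $A_j$ covering $u$. Let $c_v$ be the bit specified at $A_j[u]$. For $\beta\in\{0,1\}^t$, define $\omega^\beta_v=c_v\oplus\beta_j$, and set the undetermined variables to zero.

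Suppose that an assignment $\omega$ has $(\omega(A_1),\dots,\omega(A_t))=\beta$ and satisfies the constraint (b) at $A_j[u]$. Then $\omega_v=\omega_v^\beta$.

Say that $\beta$ *fails* if $\omega^\beta$ violates a constraint of type (a) or (c) whose variables are all determined. That constraint, together with at most three of type (b), excludes every $\omega$ whose parities on $A_1,\dots,A_t$ equal $\beta$. If every $\beta$ failed, at most $4\cdot2^t=w$ constraints would exclude all assignments, and $Z$ would refute $S$. So some $\beta$ does not fail.

*Extracting the signature.* For this $\beta$, the assignment $\omega^\beta$ violates at most a $6\eta<\kappa$ fraction of the clauses. By Fact 1, its input part is within relative distance $\theta$ of an accepted string $E(S'_1)\cdots E(S'_K)E(\sigma)$. Each block is therefore within relative distance $(K+1)\theta=\zeta/2$ of the corresponding codeword.

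For $j\le K$, block $j$ differs from $E(S_j)$ only at undetermined variables. These form at most a $2\eta(K+1)\le\zeta/2$ fraction of the block. Thus $E(S_j)$ and $E(S'_j)$ are within relative distance $\zeta$, which forces $S_j=S'_j$. Decoding the last block now gives a valid signature of $S$. The algorithm tries all $2^t$ values of $\beta$. ∎

**Proof of Lemma 2.** Shrinking a box removes candidate tuples and strengthens the constraints (b). So $F^*(Y)=1$ and $Z\subseteq Y$ imply $F^*(Z)=1$.

Let $Z$ have edge lists of size at most $m$, with $F^*(Z)=1$. Fix a refutation for each of the at most $m^K$ tuples $S\in\prod_jZ_j$ with $Q(s_S)=0$. Let $\mathcal U$ be the set of parity positions these refutations use, and let $J$ be the set of code coordinates in their constraints (c). Both sets have size at most $wm^K$.

Define the *type* of $v\in[n]$ to be $\tau(v)=(s_v,E(v)_J)$. Define a box $Y\supseteq Z$ by
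$$Y_j=\tau^{-1}(\tau(Z_j)),\qquad Y_U=\begin{cases}Z_U&U\in\mathcal U,\\ \{0,1\}&U\notin\mathcal U.\end{cases}$$

Every $S'\in\prod_jY_j$ has the same types, coordinate by coordinate, as some $S\in\prod_jZ_j$. If $Q(s_{S'})=0$, then $Q(s_S)=0$. The constraints in the chosen refutation of $S$ are then also constraints for the pair $(Y,S')$. Hence $F^*(Y)=1$.

Let $F$ be the disjunction of the terms given by all boxes $Y$ that arise in this way. Then $F\le F^*$, with equality when the edge lists have size at most $m$.

Each $Y$ is specified by $\mathcal U$, the lists on $\mathcal U$, the set $J$, and $K$ sets of types. There are $\lambda^{O(1)}$ choices for $\mathcal U$ and $J$, and constantly many for the rest. The bounds on $|\Omega|$ and on the code length are polynomials in $\lambda$ that do not depend on $e$. ∎

**Proof of Lemma 3.** The formula $W$ is the conjunction of two tests.

*Edge lists.* Let $g=\lfloor n^{1/(mK)}\rfloor$, and choose a uniform function $\chi:[n]\to[g]$. Accept if $|\chi(Z_j)|\le m$ for every $j$. This test is a monotone DNF with at most $g^{mK}\le n$ terms, one for each choice of $m$ allowed hash values at each edge position.

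The test always accepts lists of size at most $m$. Set $m'=m+(c+1)mK$. If some $|Z_j|>m'$, the test accepts with probability at most
$$g^m(m/g)^{m'}=O(n^{-c-1}).$$

*Parity positions.* Let $t=\lfloor\log n/\log(2/\delta)\rfloor$, so that $\delta n/2\le(2/\delta)^t\le n$. Draw $\lceil n\delta^{-t}\rceil$ independent uniform $t$-tuples of parity positions. Accept if all positions in some tuple are known. Listing the possible bits gives a monotone DNF with at most $2^t\lceil n\delta^{-t}\rceil\le2n^2$ terms.

If the known fraction is at least $\delta$, the test rejects with probability at most $\exp(-n)$. Set $\delta'=(\delta/2)^{c+3}$. If the known fraction is below $\delta'$, the test accepts with probability at most
$$2n^2(\delta')^t=O(n^{-c-1}).$$

Both tests always accept a box of singletons, and their conjunction has at most $2n^3$ terms. ∎

**Proof of Theorem 2.**

*Constants.* Start from $(m_0,\delta_0)=(1,1)$. For $i=0,\dots,\ell-1$, apply Lemma 3 to $(m_i,\delta_i)$ with $c=a+2$. This gives $(m_{i+1},\delta_{i+1})$ and a test $W_i$, drawn with fresh randomness. Call a box *$i$-narrow* if it is $(m_i,\delta_i)$-narrow. These conditions weaken as $i$ grows.

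Next take $q,w$ from Lemma 1 with $\delta=\delta_\ell$, and take $F$ from Lemma 2 with $m=m_\ell$. Finally, choose $e$ so large that $|\Omega|^q$ and the number of terms of $F$ are at most $n=\lambda^e$. Then $N\le(K+2)n\le n^2$ for large $n$.

*Encoder.* Generate the keys and sign every edge $S^t$. Extend the encoded edge and signature to a satisfying assignment $\omega$ of $\Phi$. Let $z^t$ be the box with lists $\{S^t_j\}$ and $\{\omega(U)\}$.

The assignment $\omega$ satisfies every constraint in Definition 1, so $z^t$ does not refute $S^t$. Therefore $F(z^t)=F^*(z^t)=y_t$.

*Height.* Define
$$F_i=F\wedge(W_0\vee\dots\vee W_i)\quad(i<\ell),\qquad F_\ell\equiv1,\qquad h(Z)=\min\{i:F_i(Z)=1\}.$$
Each $F_i$ has at most $2\ell n^4\le n^5$ terms. Since $W_0(z^t)=1$, we have $h(z^t)=\ell(1-y_t)$.

*Estimator.* Set $\hat h(Z)=\ell$ if $Z$ is not $\ell$-narrow. Also set $\hat h(Z)=\ell$ if some edge $S^t\in\prod_jZ_j$ with $y_t=0$ is not refuted by $Z$. Otherwise, let $\hat h(Z)$ be the least $i$ for which $Z$ is $i$-narrow. This rule takes polynomial time, is defined for every string $y$, and uses neither $s$ nor the tests.

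*Accuracy.* Consider an algorithm as in the theorem. We bound the probabilities of two bad events.

The first is that some $W_i$ rejects an $i$-narrow output, or accepts an output that is not $(i+1)$-narrow. Conditional on everything the algorithm sees, the tests still have their original distributions. By Lemma 3, this event has probability at most $\ell n^{a+1}n^{-a-2}=o(1)$.

The second is that some $\ell$-narrow output $Z$ fails to refute a tuple $S\in\prod_jZ_j$ that is not an edge of $G$. A forger can draw $s$ and $G$, request signatures for the edges, run the algorithm, and apply Lemma 1 to any such pair $(Z,S)$. It runs in time $\operatorname{poly}(n)=\operatorname{poly}(\lambda)$, and it signs a new message whenever the event occurs. So this event has negligible probability.

Suppose that neither event occurs, and let $Z$ be an output.

- If $Z$ is not $\ell$-narrow, every $W_i$ rejects it. Then $h(Z)=\ell=\hat h(Z)$.
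- If $Z$ is $\ell$-narrow and $\prod_jZ_j$ contains an unrefuted edge with label $0$, then $F(Z)=0$. Again $h(Z)=\ell=\hat h(Z)$.
- Otherwise, every unrefuted tuple in $\prod_jZ_j$ is an edge with label $1$, so $F(Z)=1$. Put $i=\hat h(Z)$. Either $i=\ell$ or $W_i(Z)=1$, and hence $h(Z)\le i$. For $j\le i-2$, the box is not $(j+1)$-narrow, so $W_j(Z)=0$. Hence $h(Z)\ge i-1$.

This proves (1). ∎

We now turn a height function into a target of each kind. In both claims, the examples are computed from the points $z^t$ alone. Each simulated answer uses $O(\rho)$ evaluations of $\hat h$. We call an answer *legal* if an incomplete boundary oracle of the stated radius may give it.

**Claim 1.** *Let $\ell=2\rho+1$. There is a monotone DNF with $O_\rho(n^2)$ variables and $O_\rho(n^5)$ terms, and there are examples of margin $\rho$ with labels $y_t$. Queries can be answered in polynomial time so that each answer is legal for radius $1$ whenever its evaluations of $\hat h$ satisfy (1).*

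*Proof.* Take $\rho+1$ layers, each containing $\rho+1$ copies of all $N$ variables. For an assignment $x$ to these copies, let $x^{(j)}\in\{0,1\}^N$ be the coordinatewise AND of the copies in layer $j$. Add variables $v\in\{0,1\}^{\ell+1}$, and write $|v|$ for their Hamming weight. Define
$$H(x)=\min_jh(x^{(j)}),\qquad f(x,v)=\mathbb 1\{|v|>H(x)\}=\bigvee_{i,j}\Big(F_i(x^{(j)})\wedge\mathbb 1\{|v|\ge i+1\}\Big).$$
Expanding the last expression gives a monotone DNF of the stated size.

Example $t$ has every copy equal to $z^t$, and has a fixed $v$ of weight $\rho+1$. Flip any set of at most $\rho$ bits.

- If $y_t=1$, one layer is untouched and $|v|\ge1$. The label remains $1$.
- If $y_t=0$, no coordinate of any $x^{(j)}$ changes from $0$ to $1$. By monotonicity, $H=\ell\ge|v|$, and the label remains $0$.

For a query $(x,v)$, let $\hat H=\min_j\hat h(x^{(j)})$. By (1), $\hat H-1\le H(x)\le\hat H$. Answer $1$ if $|v|>\hat H$. Answer $0$ if $|v|<\hat H$ or $|v|=0$. These answers are correct.

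In the remaining case, $1\le|v|=\hat H\le\ell$. Raising one bit of $v$ gives a positive point, and lowering one gives a negative point. The query is thus in $\partial_1f$, and we answer "?". ∎

**Claim 2.** *Let $\ell=12\rho$. There is an intersection of $O_\rho(n^5)$ halfspaces in $\mathbb R^{N+1}$, and there are examples of margin $3\rho$ and norm $n^{O(\rho)}$ with labels $1-y_t$. Queries can be answered in polynomial time so that each answer is legal for radius $3$ whenever its evaluations of $\hat h$ satisfy (1).*

*Proof.* For $0\le i\le\ell$, put $\mu_i=(\ell N)^{-i-1}$ and $\nu_i=\ell/\mu_i$. Then
$$\mu_i\nu_i=\ell,\qquad \mu_0N\ell=1,\qquad \mu_{i+1}N\nu_i=1\quad(i<\ell).$$
View each term as a set of variables, with $F_\ell$ consisting of the empty term. Define
$$H(x)=\min_{0\le i\le\ell}\ \min_{T\in F_i}\Big(i+\mu_i\sum_{p\in T}x_p\Big).$$
The target is the polyhedron
$$P=\{(x,v)\in\mathbb R^N\times\mathbb R:\ v\le H(x),\ \ x_p\ge-\ell\text{ for all }p\}.$$
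It is defined by $O_\rho(n^5)$ linear inequalities, each with a normal vector of length at most $\sqrt2$.

*Margin.* Example $t$ is $(\nu_\ell(\mathbf 1-z^t),\ell/2)$.

- If $y_t=1$, some term of $F_0$ has sum zero at this point. Its inequality is violated by $\ell/2$.
- If $y_t=0$, every term of every $F_i$ with $i<\ell$ has sum at least $\nu_\ell$. All inequalities then hold with slack at least $\ell/2$.

In both cases, every point with the other label is at distance at least $\ell/(2\sqrt2)>3\rho$.

*Queries.* If some $x_p<-\ell$, answer $0$. Otherwise, define $z^{(i)}\in\{0,1\}^N$ by $z^{(i)}_p=\mathbb 1\{x_p\le\nu_i\}$. Let $j$ be the least $i\in\{0,\dots,\ell-1\}$ with $\hat h(z^{(i)})\le i+1$. The index $\ell-1$ always qualifies. We show that
$$j-1\le H(x)\le j+2.\tag{2}$$

By (1), $z^{(j)}$ satisfies a term of $F_{j+1}$. This term gives
$$H(x)\le j+1+\mu_{j+1}N\nu_j=j+2.$$

For the lower bound, negative coordinates contribute at least $-\mu_0N\ell=-1$ to any expression in the minimum. So expressions with $i\ge j$ are at least $j-1$. If $i<j$, then $\hat h(z^{(i)})\ge i+2$, and (1) gives $F_i(z^{(i)})=0$. Each term of $F_i$ then contains a coordinate with $x_p>\nu_i$. Its expression is at least $i+\ell-1\ge j-1$. This proves (2).

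Answer $1$ if $v\le j-1$, and $0$ if $v>j+2$. These answers are correct by (2). Otherwise $(x,v-3)\in P$ and $(x,v+3)\notin P$, so the answer "?" is legal. ∎

**Proof of Theorem 1.** Suppose that a polynomial-time learner exists for one of the classes, and use the corresponding claim. In the Euclidean case, rescale so that the examples lie in the unit ball. This preserves the ratio $\rho$ and gives $1/r=n^{O(\rho)}$.

The exponents in the bounds on $d$, $k$ and $1/r$ depend only on $\rho$. So there is an integer $a$, depending only on $\rho$ and the learner, such that the learner runs in time $n^a$ on these instances for large $n$. Take $K,Q$ from Assumption 1 with $c=a+1$, and then take $e$ from Theorem 2.

Given $(G,y)$ with $n=\lambda^e$, the distinguisher proceeds as follows.

1. Run the encoder and form the $M$ labeled examples of the claim.
2. Run the learner for at most $n^a$ steps on the uniform distribution over these examples, answering queries as in the claim.
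3. Accept if the resulting circuit is correct on at least $0.9M$ of the examples.

This takes polynomial time and does not use $s$.

Suppose first that $y$ is uniform. The unlabeled examples are independent of $y$. By Hoeffding's inequality, a fixed circuit passes step 3 with probability at most $\exp(-0.32M)$. The learner has at most $2^{n^a+1}$ possible outputs, and $M=n^{a+1}$. So the distinguisher accepts with probability $o(1)$.

Suppose now that $y_t=Q(s_{S^t})$ for all $t$. Draw $h$ as in Theorem 2, and let $f$ be the target of the claim. Define $O$ to equal the simulated answer wherever that answer is legal, and to equal $f$ elsewhere. This is a fixed incomplete boundary oracle, so the learner succeeds with it with probability at least $2/3$.

The simulated run coincides with the run using $O$ until the simulation gives an illegal answer. Apply Theorem 2 to the algorithm that performs the simulation and outputs the $O_\rho(n^a)$ points at which it evaluates $\hat h$. It shows that an illegal answer has probability $o(1)$. The distinguisher therefore accepts with probability at least $2/3-o(1)$.

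Its advantage exceeds $1/3$ for infinitely many $n$, contradicting Assumption 1. ∎

### A.2 Section 5 Proofs

Both learners draw $M=C_0(dk)^3$ examples, where $C_0$ is a large absolute constant. Since $2\le b\le dk$, the number of pools is $L=O(\log_b(dk))$. Choose $C$ so that the hypothesis of Theorem 3 gives $R\ge72rL$.

We use the standard fact that a consistent hypothesis from a class of VC dimension $V$ has error at most $1/10$, with probability at least $0.9$, once $M$ exceeds a large constant times $V$ (Blumer et al., 1989).

**Proof of Theorem 3, part 1.** Identify points with subsets of $[d]$, and call $x$ *flagged* if $O(x)\ne0$. Every positive point is flagged. By monotonicity, every flagged $x$ has a set $A$ of size at most $r$ with $f(x\cup A)=1$.

Run the sieve on the positive examples. Entries with points $x_1,\dots,x_b$ may merge if there are sets $A_1,\dots,A_b$, each of size at most $r$, such that
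$$x=\bigcap_{j=1}^b(x_j\cup A_j)$$
is flagged. The new entry has point $x$. Exhaustive search for merges takes time $(dk)^{O(rb)}$.

Every entry is flagged, so its point satisfies some target term after at most $r$ additions. Among any $k(b-1)+1$ entries, some $b$ have the same such term. Their enlarged points have a positive intersection, so they can merge. Thus at most $kbL$ entries are retired.

By induction, an entry in pool $i$ with point $x$ satisfies $|x\setminus z|\le ri$ for every example $z$ in its group. Output the hypothesis that accepts $z$ when some retired point $x$ has $|x\setminus z|\le r(L-1)$.

This hypothesis accepts every positive example. If it accepts $z$ because of $x$, then for some $|A|\le r$ the point $z\cup x\cup A$ is positive and within distance $rL\le R$ of $z$. So it accepts no negative example.

There are at most $(2^d+1)^{kbL}$ possible hypotheses. Their VC dimension is $O((dk)^2\log M)$, so the sample is large enough. ∎

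For part 2, write the target as $\{x:\phi_j(x)\ge0\text{ for all }j\}$, where $\phi_j(x)=\langle u_j,x\rangle+c_j$ and $\|u_j\|=1$. We first find perturbations that can push a point across any one facet without moving it far past any facet.

**Lemma 4.** *Without knowing the target, one can sample a set $\Gamma$ of $\operatorname{poly}(k)$ rational vectors such that, with probability at least $0.99$,*
$$-18r\le\min_{\gamma\in\Gamma}\langle u_j,\gamma\rangle\le-3r\qquad\text{for every }j.$$

*Proof.* Let $t=\lceil\log_2k\rceil+10$. Draw $t\cdot11^t$ independent vectors of the form
$$\gamma=\frac{6r}{t}(\xi_1+\dots+\xi_t),$$
where the $\xi_i$ are independent and uniform in $\{-1,1\}^d$.

For a unit vector $u$, the variable $\langle u,\xi_i\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\Pr[\langle u,\xi_i\rangle\le-1/2]\ge3/32>1/11$. Hence $\Pr[\langle u,\gamma\rangle\le-3r]\ge11^{-t}$. The upper bound in the lemma fails for some $j$ with probability at most $k\exp(-t)$.

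Hoeffding's inequality gives $\Pr[\langle u,\gamma\rangle<-18r]\le\exp(-4.5t)$. So the lower bound fails with probability at most $kt\,11^t\exp(-4.5t)\le k\exp(-t)$. Finally, $2k\exp(-t)<0.01$. ∎

**Proof of Theorem 3, part 2.** Condition on the event in Lemma 4. Now call $x$ *flagged* if $O(x)\ne1$. Whether the oracle abstains or lies in $\partial_r f$, we have
$$\min_j\phi_j(x)<-r\ \Longrightarrow\ x\text{ is flagged}\ \Longrightarrow\ \min_j\phi_j(x)<r.\tag{3}$$
Negative examples are flagged. Positive examples are unflagged and satisfy $\phi_j\ge R$ for every $j$.

If there is no positive example, output the constant $0$. Otherwise fix a positive example $p$. For each negative example $z$, binary search on the segment from $p$ to $z$ finds a flagged point $z'$ within distance $r$ of an unflagged point. This takes $O(\log(2/r))$ queries. By (3), $\phi_j(z')\ge-2r$ for every $j$.

*Merging.* Run the sieve on the points $z'$. Entries with points $x_1,\dots,x_b$ may merge if
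$$x=\frac{x_1+\dots+x_b}{b}+\gamma$$
is flagged for some $\gamma\in\Gamma$. The new entry has point $x$.

By (3), among any $k(b-1)+1$ entries, some $b$ satisfy $\phi_j<r$ for a common $j$. Lemma 4 then supplies a $\gamma$ with $\phi_j(x)<-2r$, so these entries can merge. Thus at most $kbL$ entries are retired.

By induction, the point of an entry in pool $i$ is the mean $\bar z$ of the points $z'$ in its group, plus $i$ vectors from the convex hull of $\Gamma$. This point is flagged. So for some $j$,
$$\phi_j(\bar z)<r+18ri\le18rL\le R/4.$$

*Separating a group.* For each retired group, use linear programming to find an affine function $\phi$ with
$$\phi\ge R\text{ on all positive examples},\qquad \phi\ge-2r\text{ on the group's points }z',\qquad \phi(\bar z)\le R/4.$$
The function $\phi_j$ above shows that this program is feasible. By Markov's inequality applied to $\phi+2r$, the fraction of the group with $\phi(z')\ge R$ is at most
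$$\frac{R/4+2r}{R+2r}\le\frac12.$$

If $\phi(z')<R$, then $\phi(z)<R$ as well, because $z'$ lies between $p$ and $z$ and $\phi(p)\ge R$. So the halfspace $\{\phi\ge R\}$ contains all positive examples and excludes at least half of the group's original examples.

*Finishing.* One pass thus excludes at least half of the negative examples, using at most $kbL$ halfspaces. Repeat on the negative examples that remain. After at most $\log_2M+1$ passes, we have a consistent intersection of $k'=O(kb\log^2M)$ halfspaces.

Such intersections have VC dimension $O(dk'\log k')=O((dk)^2\log^3M)$ (Blumer et al., 1989), so the sample is large enough. The learner succeeds with probability at least $0.89$. Searching for merges and solving the linear programs takes time $(dk)^{O(b)}\operatorname{poly}(\log(2/r))$. ∎
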